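# THE EXACT MINIMAX RISK FOR THE SCALE PARAMETER IN TWO-SAMPLE FUNCTIONAL LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* In a two-sample functional linear model, the regression functionals of two groups differ by a factor $\theta$. The semiparametric bound for $\theta$ is known to be attainable at each fixed distribution. We determine how closely it can be approached uniformly. We assume normal errors, fully observed Gaussian curves with unknown covariance, and the usual polynomial conditions on the eigenvalues and the slope. We find the excess of the local minimax mean squared error over the bound, up to a factor $1+o(1)$, for signal strengths ranging from constant order down to the threshold of consistency. For a fixed signal, this gives the exact second-order term. For weaker signals, it gives an efficiency curve, and then a slower rate with an explicit constant. A cross-fitted estimator attains the lower bound to any prescribed accuracy. It uses the smoothness class, the error variance and the allocation probability, but not the signal strength.

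*Key words and phrases:* Bounded normal mean, functional linear regression, hyperrectangle, minimax lower bound, second-order efficiency, weak identification.

## 1. Introduction

The minimax theory of functional linear regression has mostly concerned the slope function and prediction. See Cai and Hall (2006) and Hall and Horowitz (2007) for fully observed curves, and Yan and Yao (2026) for discretely observed ones. When two treatments are compared, the quantity of interest is often a single number.

Xu, Zhang and Liang (2019), building on Schick (1993), proposed the model
$$
Y=\theta^{U}r(X)+\varepsilon,\qquad r(X)=a+\int_{\mathcal I}X(t)b(t)\,dt. \tag{1.1}
$$
The label $U\in\{0,1\}$, the curve $X$ and the error $\varepsilon\sim N(0,\sigma^2)$ are independent, and $P(U=1)=\pi$. They showed that the efficient information for $\theta$ is
$$
I=\frac{\pi(1-\pi)u_2}{\sigma^2w},\qquad u_2=Er^2(X),\qquad w=1-\pi+\pi\theta^2, \tag{1.2}
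$$
and constructed an estimator whose limiting variance is $I^{-1}$.

The smoothness of $b$ does not appear in (1.2), although the efficient score involves $r$. The bound therefore says nothing about the cost of learning $r$, or about how large $u_2$ must be before the bound is relevant. This paper answers both questions.

Suppose that $X$ is Gaussian, that its eigenvalues decay like $j^{-\alpha}$, and that the coefficients of $b$ are $O(j^{-\beta})$. Put $p=\alpha+2\beta$. Under the assumptions of Section 2, the local minimax mean squared error from $n$ observations is
$$
\frac{1+\{1+o(1)\}\Delta_n}{nI},
$$
with $\Delta_n$ given in (2.3), whenever $n^{-(2p-2)/(2p-1)}\ll u_2\le1$. Three consequences follow.

1. At a fixed signal, every estimator falls short of (1.2) by the equivalent of order $n^{1/p}$ observations. We give the exact constant.
2. The bound (1.2) is uniformly attainable to first order if and only if $u_2\gg n^{-(p-1)/p}$.
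3. Uniformly consistent estimation of $\theta$ is possible if and only if $u_2\gg n^{-(2p-2)/(2p-1)}$. Between the two thresholds, $\theta$ is estimable even though no estimator of $r$ improves asymptotically on zero in the minimax sense.

Two lines of earlier work are closest. Golubev and Härdle (2000) obtained second-order minimax results for partially linear models, and Dalalyan, Golubev and Tsybakov (2006) did so for a shift in white noise. We borrow their formulation through a normalized risk. In those papers the information per observation is fixed, the nuisance lies in an ellipsoid, and linear weights are optimal. Here the nuisance set is a hyperrectangle, and the constant comes from the nonlinear problem of Donoho, Liu and MacGibbon (1990).

The second line concerns linear functional relationships and many instruments, to which (1.1) would reduce if the design were replaced by white noise. Nussbaum (1984), Bickel and Ritov (1987) and Chioda and Jansson (2009) gave first-order optimality results when the nuisance coordinates are treated symmetrically. Chao and Swanson (2005) and Mikusheva and Sun (2022) identified the role of the square root of the number of instruments. Donald and Newey (2001) and Carrasco and Tchuente (2015) expanded the risks of particular estimators. To our knowledge, no earlier result gives a sharp bound over all estimators, on a smoothness class, that runs from weak identification to the second-order term.

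Section 2 gives the assumptions and defines $\Delta_n$. Section 3 states the lower bound, Section 4 constructs an estimator that attains it, and Section 5 discusses limitations. The proofs are in the Supplementary Materials that follow.

## 2. Assumptions and Attainable Information

### 2.1 Model Assumptions

Let $K$ be the covariance operator of $X$, with eigenvalues $\lambda_j$ and a complete orthonormal system of eigenfunctions $\phi_j$. Write $b_j=\langle b,\phi_j\rangle$. Fix $\pi\in(0,1)$, $\sigma>0$, $C_0\ge3$, $\alpha>1$ and $\beta>\alpha/2+1$, so that $p>4$. Let $\mathcal F$ consist of the distributions (1.1) that satisfy the following conditions.

(A1) $X$ is Gaussian, $\|EX\|\le C_0$, $|a|\le C_0$ and $C_0^{-1}\le\theta\le C_0$.

(A2) $C_0^{-1}j^{-\alpha}\le\lambda_j\le C_0j^{-\alpha}$ and $\lambda_j-\lambda_{j+1}\ge C_0^{-1}j^{-\alpha-1}$ for $j\ge1$.

(A3) $|b_j|\le C_0j^{-\beta}$ for $j\ge1$.

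Conditions (A2) and (A3) are those of Xu, Zhang and Liang (2019), and (A1) implies their moment condition. Our lower bounds thus apply to their class. We observe $n$ independent copies of $(Y,X,U)$.

Define
$$
m=\Big(\frac{nwC_0^3}{\sigma^2}\Big)^{1/p},\qquad \mathcal E=\frac{nwu_2}{\sigma^2},\qquad x=\frac{\mathcal E}{m}. \tag{2.1}
$$
In units of its standard error, the $j$th principal coefficient of $r$ is at most $(j/m)^{-p/2}$. The total squared signal in these units is $\mathcal E$.

### 2.2 A Scalar Problem

For $\zeta\sim N(0,1)$ and $0\le\eta\le1$, let
$$
R_\eta(\tau)=\inf_f\sup_{|\mu|\le\tau}\big[E\{f(\mu+\zeta)-\mu\}^2-(1-\eta)\mu^2\big].
$$
Thus $R_1$ is the minimax risk for a bounded normal mean. Put
$$
H(\eta)=\int_0^\infty R_\eta(t^{-p/2})\,dt,\qquad J(x)=\max_{0\le\eta\le1}\{\eta x-H(\eta)\}. \tag{2.2}
$$
It will turn out that, in the worst case, only $mJ(x)$ of the squared signal $mx$ can be used to estimate $\theta$.

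**Proposition 1.** *The function $J$ is convex, and $0<J(x)<x$ for $x>0$. As $x\to\infty$, $x-J(x)$ increases to $H(1)\in(0,\infty)$. As $x\to0$,*
$$
J(x)\sim J_0(x):=\frac{2p}{2p-1}\Big\{\frac{(p-1)x}{p}\Big\}^{(2p-1)/(p-1)}.
$$

With $m$ and $x$ as in (2.1), define
$$
\Delta_n(\theta,u_2)=\frac{x}{J(x)}-1+\frac{\theta^2}{w^2}\,\frac{H(1)m}{n}. \tag{2.3}
$$

## 3. Lower Bound

Fix $\theta_0\in(C_0^{-1},C_0)$ and a sequence $S_n\in(0,1]$. Let $\Lambda_n=n^{(2p-2)/(2p-1)}S_n$. Let $\mathcal F_n(h)$ be the part of $\mathcal F$ on which $|\theta-\theta_0|\le h$ and $|u_2/S_n-1|\le h$. The normalized local minimax risk is
$$
\mathcal R_n(h)=\inf_{\bar\theta}\sup_{F\in\mathcal F_n(h)}nI\,E_F(\bar\theta-\theta)^2,
$$
where $I$ is evaluated at $F$ and the infimum is over all estimators.

**Theorem 1.** *(i) If $\Lambda_n\to\infty$, then for every $h>0$,*
$$
\liminf_{n\to\infty}\frac{\mathcal R_n(h)-1}{\Delta_n(\theta_0,S_n)}\ge1 .
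$$
*(ii) If $\Lambda_n=O(1)$, then*
$$
\liminf_{n\to\infty}\ \inf_{\bar\theta}\sup_{F\in\mathcal F:\,u_2\ge S_n}E_F(\bar\theta-\theta)^2>0 .
$$

**Remark 1.** The proof uses one fixed law for $X$ and takes $a=0$, so knowing these does not help. When $x\to0$, the same proof shows that the minimax prediction risk for $r$, divided by $u_2$, tends to one.

## 4. Estimation

### 4.1 Shrinkage Rules

Write $|\cdot|$ for the $\ell_2$ norm, and let
$$
\mathcal B(m)=\{(\mu_j)_{j\ge0}:|\mu_j|\le(j/m)^{-p/2}\text{ for }j\ge1\}.
$$
Coordinate $0$ will carry the mean of $r(X)$. With a pair $(m,x)$ we associate
$$
\rho=\min(x,1)^{p/(p-1)},\qquad k=m\rho^{-1/p},\qquad s=\rho k^{1/2}. \tag{4.1}
$$
By Proposition 1, $s^2\asymp m\min\{J(x),1\}$.

A *rule* is a map $f(y)=(f_j(y_j))_{j\ge0}$ with odd components. For a standard normal sequence $\zeta$, its *gain* at noise level $\omega$ is
$$
G_\omega(f,\mu)=|\mu|^2-E|f(\mu+\omega\zeta)-\mu|^2 .
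$$

**Proposition 2.** *For each $\epsilon>0$ there are constants $0<x_-<1<x_+$, $C_1$, $\gamma>0$ and an integer $L\ge3$ with the following property. For all large $m'$ and all $0<x'\le x_+$, there is a rule $f^{m',x'}$ satisfying (i) and (ii).*

*(i) Its components are $C_1\rho'$-Lipschitz and vanish for $j>C_1k'$, where $\rho',k'$ correspond to $(m',x')$. They are linear if $x'\le x_-$. If $x'=x_+$, they equal the identity for $j\le m'/C_1$.*

*(ii) Let $\omega^2=L/(L-2)$, $\mu\in\mathcal B(m)$, $|\mu|^2=mx$ and $|\log(m/m')|\le\gamma$. If either $|\log(x/x')|\le\gamma$ or $x\ge x'=x_+$, then*
$$
G_\omega(f^{m',x'},\mu)\ge mJ(x)-\epsilon s^2. \tag{4.2}
$$

The rules are constructed in Section S3. Take a grid of mesh $\gamma$ in $(\log m',\log x')$ whose largest $x'$ is $x_+$. Let $f_{m,x}$ be the bilinear interpolation of the rules on this grid at $(\log m,\log\min(x,x_+))$. The gain is concave in the rule, so $f_{m,x}$ also satisfies (4.2).

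### 4.2 The Estimator

Divide the sample into $L$ equal folds, discarding fewer than $L$ observations. Let $d=\lceil n^{2/(2p-1)}\rceil$, $\pi_1=\pi$ and $\pi_0=1-\pi$. For each fold $l$, proceed as follows.

**Step 1.** From fold $l+1$ (cyclically), compute the mean curve $\bar X$ and the eigenpairs $(\hat\lambda_j,\hat\phi_j)$ of the sample covariance. Define the features $\hat\xi_0=1$ and $\hat\xi_j=\hat\lambda_j^{-1/2}\langle X-\bar X,\hat\phi_j\rangle$ for $1\le j\le d$.

**Step 2.** On the $L-2$ folds other than $l$ and $l+1$, regress $Y$ on these features in each group. Call the coefficient vectors $\hat c_0$ and $\hat c_1$. Put
$$
y_u=\frac{(n\pi_u)^{1/2}\hat c_u}{\sigma},\qquad \tilde{\mathcal E}_u=|y_u|^2-\omega^2(d+1),\qquad \tilde{\mathcal E}=\tilde{\mathcal E}_0+\tilde{\mathcal E}_1 .
$$
Let $\tilde g_u=(\tilde{\mathcal E}_u/\tilde{\mathcal E})^{1/2}$ and $\tilde w=\pi_0/\tilde g_0^2$. Compute $\tilde m$ and $\tilde x$ from $\tilde w$ and $\tilde{\mathcal E}$ as in (2.1).

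**Step 3.** With $y=\tilde g_0y_0+\tilde g_1y_1$, set $\hat r=\sigma(n\tilde w)^{-1/2}f_{\tilde m,\tilde x}(y)^\top\hat\xi$.

**Step 4.** Solve the efficient score equation on fold $l$. With $\hat r_i=\hat r(X_i)$ and sums taken over that fold, the solution is
$$
\hat\theta_l=\frac{\sum_i\hat r_iU_iY_i/\pi}{\sum_i\hat r_i\{U_i\hat r_i/\pi+(1-U_i)(Y_i-\hat r_i)/(1-\pi)\}} .
$$

The estimator $\hat\theta$ is the projection of $L^{-1}\sum_l\hat\theta_l$ onto $[C_0^{-1},C_0]$. We set it to $1$ if any step is undefined. The score is that of Xu, Zhang and Liang (2019), and the cross-fitting follows Schick (1986) and Chernozhukov et al. (2018).

### 4.3 Asymptotic Properties

**Theorem 2.** *There is a constant $C_p$, depending only on $p$, such that for every sufficiently small $\epsilon$ and every sequence with $\Lambda_n\to\infty$,*
$$
\limsup_{n\to\infty}\ \sup_{F\in\mathcal F:\,u_2\ge S_n}\frac{nI\,E_F(\hat\theta-\theta)^2-1}{\Delta_n(\theta,u_2)}\le1+C_p\epsilon .
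$$
*The estimator depends only on $\epsilon,p,C_0,\sigma$ and $\pi$.*

In the next statement, $\simeq$ means that the lower and upper limits of the ratio as $n\to\infty$ both tend to one as $h\downarrow0$.

**Corollary 1.** *Suppose that $\Lambda_n\to\infty$, and evaluate $w,m,x$ and $I$ at $(\theta_0,S_n)$. Then $\mathcal R_n(h)-1\simeq\Delta_n(\theta_0,S_n)$. In particular, the following hold.*

*(a) If $S_n\gg n^{-(p-1)/p}$, then*
$$
\mathcal R_n(h)-1\simeq\frac{H(1)m}{n}\Big(\frac{\sigma^2}{wS_n}+\frac{\theta_0^2}{w^2}\Big). \tag{4.3}
$$

*(b) If $x\to x_\infty\in(0,\infty)$, then $\mathcal R_n(h)\simeq x_\infty/J(x_\infty)>1$.*

*(c) If $S_n\ll n^{-(p-1)/p}$, then*
$$
\frac{\mathcal R_n(h)}{nI}\simeq\frac{2p-1}{2p}\,\frac{\sigma^4}{\pi(1-\pi)C_0^6\,n^2}\Big\{\frac{pC_0^3}{(p-1)S_n}\Big\}^{(2p-1)/(p-1)} .
$$

**Remark 2.** The two terms in (4.3) come from the two uses of $\hat r$ in the score. The first is the cost of an imperfect weight, and resembles the term of Dalalyan, Golubev and Tsybakov (2006). The second is the cost of chance imbalance between the groups in the unlearned part of $r$, and resembles that of Golubev and Härdle (2000). The second term is absent from a white noise version of the problem. It is the larger one when $\theta_0^2S_n>\sigma^2w$.

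**Remark 3.** Replacing $R_1(\tau)$ by the risk of the best linear rule changes $H(1)$ to $\int_0^\infty(1+t^p)^{-1}dt$. Keeping or discarding each principal component changes it to $p/(p-1)$. Both exceed $H(1)$, which is why Step 3 is nonlinear. In case (c), linear rules suffice. The weights and the two-point priors used there are of the kind familiar from minimax detection (Ingster and Suslina, 2003).

## 5. Discussions

Over $\mathcal F$, the results determine how far the first-order efficiency theory for (1.1) can be sharpened, in both the size of the remainder and the strength of the signal.

The lower bounds hold for any larger class, but the upper bound uses Gaussian, fully observed curves. For other designs, the second term in (4.3) should involve joint fourth moments of the scores, and we have not determined it. We have also not treated adaptation to $p$ and $C_0$, or the second-order risk of the estimator of Xu, Zhang and Liang (2019).

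## Supplementary Materials

We take $\sigma=1$ to simplify notation. Define
$$
z=\frac{\theta^U}{\sqrt w},\qquad \dot z=\Big\{\frac{\pi(1-\pi)}{w}\Big\}^{1/2}\Big(\frac U\pi-\theta\frac{1-U}{1-\pi}\Big),\qquad \chi=\frac{\{\pi(1-\pi)\}^{1/2}}{w},\qquad\kappa=\frac{\theta^2}{w^2}.
$$
Direct calculation gives
$$
Ez^2=E\dot z^2=1,\quad Ez\dot z=0,\quad Ez^2\dot z^2=\kappa,\quad \partial_\theta z=\chi\dot z,\quad nI=\chi^2\mathcal E. \tag{S.1}
$$
Let $\xi_0=1$ and $\xi_j=\lambda_j^{-1/2}\langle X-EX,\phi_j\rangle$. Then $r(X)=(nw)^{-1/2}\mu^\top\xi$ for some $\mu\in\mathcal B(m)$ with $|\mu|^2=\mathcal E$.

### S1. Proof of Proposition 1

For a boundedly supported prior $\Pi$ on a scalar $\mu$, let $v(\Pi)=E\mu^2$ and
$$
\iota(\Pi)=E\{E(\mu\mid\mu+\zeta)\}^2=\sup_fE\{2\mu f(\mu+\zeta)-f^2(\mu+\zeta)\}.
$$
Then $\iota$ is convex and $0\le\iota\le v$. The minimax theorem for a compact parameter set gives
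$$
R_\eta(\tau)=\max\{\eta v(\Pi)-\iota(\Pi):\Pi\text{ supported in }[-\tau,\tau]\}.
$$
A maximizing prior can be taken symmetric, and its posterior mean attains $R_\eta(\tau)$. This rule is odd. It is $\tau^2$-Lipschitz because its derivative is the posterior variance. Also, $0\le R_\eta(\tau)\le\min(1,\tau^2)$, and $R_\eta(\tau)$ is monotone in $\tau$ and continuous in $\eta$. Hence $H$ is finite and continuous, and $H(1)>0$.

Call a step function $t\mapsto\Pi_t$ a *profile* if $\Pi_t$ is supported in $[-t^{-p/2},t^{-p/2}]$ and is the point mass at zero outside a compact subset of $(0,\infty)$. We claim that, for $x>0$,
$$
J(x)=\inf\Big\{\int\iota(\Pi_t)\,dt:\ \int v(\Pi_t)\,dt=x\Big\}, \tag{S.2}
$$
where the infimum is over profiles. The right side is finite, and mixing priors shows that it is convex. Its conjugate is $\sup\int(\eta v-\iota)$. This equals $0$ for $\eta<0$, equals $H(\eta)$ for $0\le\eta\le1$ by Riemann approximation, and is infinite for $\eta>1$. Convex duality proves (S.2).

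Since $x-J(x)=\min_\eta\{(1-\eta)x+H(\eta)\}$, this difference is positive and increases to $H(1)$.

For small $x$, put
$$
t_0=\{(p-1)x/p\}^{-1/(p-1)},\qquad v_t=\max(t,t_0)^{-p}. \tag{S.3}
$$
Then $\int v_t\,dt=x$ and $\int v_t^2\,dt=J_0(x)$. The symmetric prior on $\pm\sqrt v$ has posterior mean $\sqrt v\tanh(\sqrt v\,y)$, so for this prior $\iota\le v^2(1+v)$. Consequently $J(x)\le(1+v_0)J_0(x)$.

Conversely, the rule $f(y)=v_ty$ gives $\iota(\Pi_t)\ge(2-v_0)v_tv(\Pi_t)-v_t^2$. For any profile in (S.2),
$$
\int v_t\{v(\Pi_t)-v_t\}\,dt=\int(v_t-v_0)\{v(\Pi_t)-v_t\}\,dt\ge0 .
$$
Thus $J(x)\ge(1-v_0)J_0(x)$. Since $v_0\to0$ as $x\to0$, we have $J\sim J_0$. Positivity for all $x$ follows by monotonicity. ∎

### S2. Proof of Theorem 1

Evaluate $m,x$ and $\mathcal E$ at $(\theta_0,S_n)$. By passing to subsequences, assume that $x\to x_\infty\in[0,\infty]$. Fix $\epsilon>0$, small compared with $h$. In this section only, let $d=\lceil\sqrt n\rceil$.

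**The prior.** We choose independent $\nu_1,\ldots,\nu_d$ with $|\nu_j|\le(j/m)^{-p/2}$. For an independent $\zeta\sim N(0,I_d)$, write
$$
\bar\nu=E(\nu\mid\nu+\zeta),\qquad V=E|\nu|^2,\qquad \mathcal J=E|\bar\nu|^2,\qquad R=V-\mathcal J.
$$

- If $x_\infty=0$, take $\nu_j=\pm v_{j/m}^{1/2}$ with equal probabilities, where $v_t$ is given by (S.3). Then $|\nu|^2=V\sim\mathcal E$ and $\mathcal J\le\{1+o(1)\}mJ(x)$.
- If $0<x_\infty<\infty$, take $\nu_j\sim\Pi_{j/m}$ for a nearly optimal profile in (S.2) at $x_\infty$. Then $V\sim\mathcal E$ and, eventually, $\mathcal J\le(1+\epsilon)mJ(x)$.
- If $x_\infty=\infty$, use a profile with $\int(v-\iota)>H(1)-\epsilon$. Then set $\nu_1$ equal to the constant that makes $V=\mathcal E$, which is permitted because $S_n\le1$. Eventually $R\ge\{H(1)-\epsilon\}m$.

In all cases $R=O(m)$ and $V=O(n)$. In the last two, $O(m)$ coordinates are random and these are uniformly bounded. Hence $\operatorname{Var}|\nu|^2=O(m)$. By Hoeffding's inequality, the event $\mathcal A=\{\,||\nu|^2/V-1|\le\epsilon\}$ has probability $1-O(e^{-cm})$.

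Give $\theta$ an independent smooth prior with finite Fisher information, supported in a fixed small neighborhood of $\theta_0$. Take $a=0$, $EX=0$, $\lambda_j=C_0j^{-\alpha}$ and the cosine basis. Set
$$
\lambda_j^{1/2}b_j=\Big\{\frac{1-\epsilon}{nw(\theta)}\Big\}^{1/2}\nu_j\quad(j\le d),\qquad b_j=0\quad(j>d).
$$
If the neighborhood is small enough, the resulting distribution belongs to $\mathcal F_n(h)$ on $\mathcal A$ for all large $n$.

**The information after integrating out $\nu$.** The response vector is $Y=A\nu+\varepsilon$, where $A_{ij}=\{(1-\epsilon)/n\}^{1/2}z_i\xi_{ij}$. Define $\dot A$ in the same way from $\dot z_i$, and let $B=\dot A^\top A$, which is symmetric. The Fisher information of the mixture is $\chi^2 i(\theta)$, where
$$
i(\theta)=E\{E(\nu^\top\dot A^\top\varepsilon\mid\text{data})\}^2 .
$$
At each fixed $\theta$, we bound this from above by conditioning on more.

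Since $d=o(n)$, we have $A^\top A\preceq I_d$ except on a design event of probability $O(e^{-cn})$. All variables below have moments bounded polynomially in $n$, so this event changes the expectations by $o(1)$. Outside it, take an independent $\varepsilon'\sim N(0,I_d)$ and put
$$
\zeta=A^\top\varepsilon+(I_d-A^\top A)^{1/2}\varepsilon',\qquad y=\nu+\zeta .
$$
Given the design, $\zeta$ is standard normal and $Y-Ay=\varepsilon-A\zeta$ is independent of $(\nu,\zeta)$. Thus, once $y$ is revealed, the posterior of $\nu$ is the product posterior given $y$. In particular, the Bayes risk for $\nu$ is at least $R-o(1)$, which proves the claim in Remark 1.

The conditional mean of $\nu^\top\dot A^\top\varepsilon$ is now
$$
\bar\nu^\top\dot A^\top(\varepsilon-A\zeta)+\operatorname{tr}(BM),\qquad M=E(\zeta\nu^\top\mid y).
$$
The two terms are orthogonal, so
$$
i(\theta)\le E\,\bar\nu^\top(\dot A^\top\dot A-B^2)\bar\nu+E\{\operatorname{tr}(BM)\}^2+o(1),
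$$
where the design is independent of $y$. Put $\kappa'=(1-\epsilon)^2\kappa$. By (S.1) and the formula for Gaussian fourth moments, $E\dot A^\top\dot A=(1-\epsilon)I_d$, $EB^2=\kappa'(d+2)I_d/n$, and
$$
E\{\operatorname{tr}(BM)\}^2=\frac{\kappa'}nE\{(\operatorname{tr}M)^2+\operatorname{tr}(M^2)+\operatorname{tr}(MM^\top)\}.
$$

Let $\bar\zeta=y-\bar\nu$ and $e_j=E(\nu_j-\bar\nu_j)^2$. Then $\sum e_j=R$, $E\bar\zeta_j^2=1-e_j$ and $E\bar\zeta_j\bar\nu_j=e_j$. The entries $M_{jj}$ are independent and centered, with $EM_{jj}^2\le E\nu_j^2$. For $j\ne j'$, we have $M_{jj'}=\bar\zeta_j\bar\nu_{j'}$. The three expectations in the last display are therefore at most $V$, $V+R^2$ and $V+(d-R)\mathcal J$. The terms in $d\mathcal J$ cancel, and $(R^2+3V)/n=O(1)$. We obtain
$$
i(\theta)\le(1-\epsilon)\mathcal J\{1-(1-\epsilon)\kappa R/n\}+O(1). \tag{S.4}
$$

**Conclusion.** We may assume that $\bar\theta\in[C_0^{-1},C_0]$. We use the van Trees argument (Gill and Levit, 1995). If $\dot\ell$ is the $\theta$-derivative of the logarithm of the joint density of $\theta$ and the data, integration by parts gives $E(\bar\theta-\theta)\dot\ell=1$. By the Cauchy–Schwarz inequality,
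$$
E\chi^2(\bar\theta-\theta)^2\ge\{E(\dot\ell/\chi)^2\}^{-1}=\{Ei(\theta)+O(1)\}^{-1}. \tag{S.5}
$$
Let $\bar{\mathcal R}$ be the maximal normalized risk of $\bar\theta$ over $\mathcal F_n(h)$. Under the prior, $nI=\chi^2(1-\epsilon)|\nu|^2$. The left side of (S.5) is thus at most
$$
\frac{\bar{\mathcal R}}{1-\epsilon}E(|\nu|^{-2};\mathcal A)+O(e^{-cm}).
$$
Expanding the reciprocal around $V$ and using (S.4) yields
$$
\mathcal R_n(h)\ge\frac{V\{1-O(V^{-2}\operatorname{Var}|\nu|^2)-O(e^{-c'm})\}}{\mathcal J\{1-(1-\epsilon)(E\kappa)R/n\}+O(1)}.
$$

Suppose first that $x_\infty<\infty$. Then $mJ(x)\asymp\Lambda_n^{(2p-1)/(p-1)}\to\infty$, so the bound is at least $\{1+o(1)\}x/\{(1+\epsilon)J(x)\}$. In this case $x/J(x)$ stays away from one and the last term of (2.3) is negligible.

If $x_\infty=\infty$, the bound is
$$
1+\{1+o(1)\}R\{\mathcal E^{-1}+(1-\epsilon)E\kappa/n\}.
$$
In both cases, part (i) follows by letting $\epsilon$ and the neighborhood of $\theta_0$ shrink.

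For (ii), use the first prior with signal strength $Cn^{-(2p-2)/(2p-1)}\ge2S_n$. Then $\mathcal J=O(1)$, and (S.4) and (S.5) give the result. ∎

### S3. Proof of Proposition 2

Let $\bar m=e^\gamma m'$ with $\gamma\le1$, so that $\mathcal B(m)\subset\mathcal B(\bar m)$. Let $A$ be a large constant. We choose $x_\pm$ first, then $A$, and then $\gamma$ and $L$.

*The case $x'\le x_-$.* Compute (S.3) at $x'$, and set $f_j(y)=c_jy$ with $c_j=v_{j/\bar m}1\{j\le At_0\bar m\}$. Then
$$
G_\omega\ge(2-v_0)\sum c_j\mu_j^2-\omega^2\sum c_j^2 .
$$
Whenever $c_j<v_0$, we have $\mu_j^2\le v_{j/\bar m}$. Hence
$$
\sum c_j\mu_j^2\ge\sum c_j^2+v_0\Big(|\mu|^2-\sum_{j\ge0}v_{j/\bar m}\Big)\ge\sum c_j^2-C(\gamma+1/m')s^2 .
$$
Moreover, $\sum c_j^2=\bar mJ_0(x')\{1+O(A^{1-2p}+1/m')\}$. By the upper bound on $J$ in Section S1,
$$
G_\omega\ge mJ(x)-C(v_0+\omega^2-1+A^{1-2p}+\gamma+1/m')s^2,
$$
where $C$ depends only on $p$. Each term in the parentheses can be made arbitrarily small.

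*The case $x_-<x'\le x_+$.* Let $\eta$ attain $J(x')$ if $x'<x_+$, and let $\eta=1$ if $x'=x_+$. Define the components as follows.

- For $j\le\bar m/A$, take $f_j(y)=(1-\sqrt{1-\eta})y$. Its penalized risk is at most one for every real $\mu_j$.
- For $\bar m/A<j\le A\bar m$, take the rule attaining $R_\eta\{(j/\bar m)^{-p/2}\}$. It is $A^p$-Lipschitz.
- For larger $j$, take $f_j=0$.

Summing the penalized risks gives
$$
G_1\ge\eta|\mu|^2-\bar mH(\eta)-C\bar m/A-1 .
$$
If $x'<x_+$, then $\eta x-H(\eta)\ge J(x)-2|x-x'|$. If $x'=x_+$ and $x_+$ is large, then $x-H(1)\ge J(x)-\epsilon/4$ and $s^2=m$ for all $x\ge x_+/e$. Throughout this case, $s^2\ge c(x_-)m$. Large $A$ and small $\gamma$ therefore give $G_1\ge mJ(x)-\epsilon s^2/2$.

Finally, $E|f(\mu+\zeta)-\mu|^2=|\mu|^2-G_1=O(m)$. The Lipschitz property then gives $|G_\omega-G_1|\le C_A(\omega-1)m$, which is at most $\epsilon s^2/2$ for large $L$. Property (i) is clear from the construction. ∎

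### S4. Proof of Theorem 2

It suffices to consider a sequence in $\mathcal F$ with $u_2\ge S_n$ along which $x\to x_\infty\in[0,\infty]$. Constants may depend on $\epsilon$ and $x_\infty$. We assume that $L$ divides $n$. Discarding $O(1)$ observations changes the normalization by a factor $1+O(1/n)$, and $1/n=o(\Delta_n)$.

The definitions and $p>4$ give
$$
s\to\infty,\quad s\le Cn^{1/8},\quad k=o(d),\quad d\le Cn^{2/7},\quad \mathcal E\le Cn,\quad\sum_{j>d}\mu_j^2\le C\sqrt d. \tag{S.6}
$$
If $x_\infty<\infty$, then $\mathcal E\asymp\rho k\asymp nk^{1-p}$ and $s^2\asymp(\mathcal E/\sqrt d)^{(2p-1)/(p-1)}$. If $x_\infty=\infty$, then eventually $\rho=1$, $s^2=k=m$ and $d\le Cm^{8/7}$. In both cases, $\delta=\sqrt d/\mathcal E+\mathcal E^{-1/2}$ satisfies
$$
\delta\le Cs^{-2/3},\qquad\rho\delta(\sqrt k+\sqrt{\mathcal E})\le Cs^{1/3}. \tag{S.7}
$$

Call an event *negligible* if its probability is $O(s^{-q})$ for every $q$. Since $\hat\theta$ is bounded, such events contribute $o(\Delta_n)$ to the normalized risk. Write $Z\prec t$, or $Z=O_\prec(t)$, if $\{|Z|>s^{c}t\}$ is negligible for every $c>0$. This holds whenever all $L_q$ norms of $Z$, off a negligible event, are $O(t)$.

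Fix a fold $l$. Write $\hat\xi=M\xi$, where $M$ has $d+1$ rows, and let $P$ select coordinates $0,\ldots,d$. The rules are odd, so we may take $\langle\hat\phi_j,\phi_j\rangle\ge0$.

**Lemma 1.** *Off a negligible event, row $j$ of $M-P$ has norm $O(j/\sqrt n)$ in every $L_q$, uniformly in $j\le d$. Consequently,*
$$
\|M-P\|_{\rm HS}\prec(d^3/n)^{1/2}\le Cs^{-1/2},\qquad|(M-P)^\top P\mu|\prec1 .
$$

*Proof.* We use relative perturbation bounds, in the spirit of Jirak and Wahl (2023), and the following result of Koltchinskii and Lounici (2017). Suppose that $N$ independent centered Gaussian elements have a common covariance with norm at most one and trace at most $T$. For $t\ge1$, the operator norm error of their sample covariance is at most $C[\{(T+t)/N\}^{1/2}+(T+t)/N]$ with probability at least $1-e^{-t}$.

Let $\Gamma=\hat K-K$, $O_j=(K+\lambda_j)^{-1/2}$ and $e_j=\|O_j\Gamma O_j\|$. The trace of $O_jKO_j$ is $O(j)$, so $e_j=O(\sqrt{j/n})$ in every $L_q$. Off a negligible event, $e_j\le e_d\le C\sqrt{d/n}=o(1/d)$ for all $j\le d$. The min–max principle gives $|\hat\lambda_j-\lambda_j|\le2e_j\lambda_j$. Together with (A2), this yields
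$$
|\hat\lambda_j-\lambda_i|\ge c(\lambda_i+\lambda_j)\min(|i-j|/j,1),\qquad i\ne j .
$$

Write $\hat\phi_j=c_j\phi_j+\psi_j$ with $\psi_j\perp\phi_j$. For $i\ne j$,
$$
(\hat\lambda_j-\lambda_i)\langle\psi_j,\phi_i\rangle=c_j\langle\phi_i,\Gamma\phi_j\rangle+\langle\phi_i,\Gamma\psi_j\rangle .
$$
Therefore
$$
\|O_j^{-1}\psi_j\|\le C\Big[\sum_{i\ne j}\frac{\langle\phi_i,\Gamma\phi_j\rangle^2}{\lambda_i+\lambda_j}\max\Big\{\frac{j^2}{(i-j)^2},1\Big\}\Big]^{1/2}+Cje_j\|O_j^{-1}\psi_j\| .
$$
The last term can be absorbed on the left. In $L_q$, $\langle\phi_i,\Gamma\phi_j\rangle=O\{(\lambda_i\lambda_j/n)^{1/2}\}$. Minkowski's inequality then gives $\|O_j^{-1}\psi_j\|=O\{j(\lambda_j/n)^{1/2}\}$.

It follows that $\|K^{1/2}\psi_j\|/\sqrt{\lambda_j}$ and $1-c_j\le\|\psi_j\|$ are both $O(j/\sqrt n)$. Centering at $\bar X$ adds $O(n^{-1/2})$, because $\bar X$ is independent of $\hat K$. This proves the row bound. The last assertion follows because row $0$ of $M-P$ vanishes and $\sum_j j|\mu_j|/\sqrt n\le C\sum_jj^{1-p/2}<\infty$. ∎

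Let $\mathbb P_l$ denote the average over fold $l$, and $\mathbb P_{\rm tr}$ the average over the folds used in Step 2. Put
$$
g_u=\theta^u(\pi_u/w)^{1/2},\qquad \zeta_u=(n/\pi_u)^{1/2}\,\mathbb P_{\rm tr}(1\{U=u\}\xi\varepsilon).
$$
Infinite random vectors of this kind are only paired with square-summable vectors that are independent of them.

**Lemma 2.** *We have $|y_u-g_uP\mu-P\zeta_u|\prec1$. The relative errors of $\tilde g_u,\tilde w,\tilde m$ and $\tilde x$ are $O_\prec(\delta)$.*

*Proof.* The projection of $\mu^\top\xi$ on the features has coefficient vector $\tilde\mu=(MM^\top)^{-1}M\mu$. Thus
$$
\tilde\mu-P\mu=(MM^\top)^{-1}\{(M-P)(\mu-P^\top P\mu)-M(M-P)^\top P\mu\}.
$$
By Lemma 1 and (S.6), its norm is $O_\prec(d^{7/4}n^{-1/2}+1)=O_\prec(1)$. Given $M$, the corresponding residual of $r(X)$ is centered normal and independent of the features. Its variance is $O_\prec(\sqrt d/n)$, so it contributes $O_\prec(d^{3/4}n^{-1/2})$ to $y_u$.

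Let $\hat\Sigma_u=\mathbb P_{\rm tr}(1\{U=u\}\hat\xi\hat\xi^\top)/\pi_u$. The standard covariance bound for sub-Gaussian vectors gives $\|\hat\Sigma_u-MM^\top\|\prec\sqrt{d/n}$. The errors $\varepsilon_i$ contribute $\hat\Sigma_u^{-1}M\zeta_u$ to $y_u$, and
$$
\hat\Sigma_u^{-1}M\zeta_u-P\zeta_u=\{\hat\Sigma_u^{-1}-(MM^\top)^{-1}\}M\zeta_u+\{(MM^\top)^{-1}M-P\}\zeta_u .
$$
Given the labels and errors, the coordinates $j\ge1$ of $\zeta_u$ are independent centered normals with common variance $\omega^2+O_\prec(n^{-1/2})$. Coordinate $0$ is $O_\prec(1)$. The two terms above are thus $O_\prec(d/\sqrt n)$ and $O_\prec(\|M-P\|_{\rm HS})$. This proves the first assertion.

Expanding $|y_u|^2$ now gives $\tilde{\mathcal E}_u=g_u^2\mathcal E+O_\prec(\sqrt d+\sqrt{\mathcal E})$, which proves the second. ∎

A general bound on the covariances between folds would be as large as the term we seek. The next lemma shows that they can be removed. Define
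$$
V_l=\sqrt n\,\mathbb P_l(z\varepsilon\xi),\quad Z_l=\sqrt n\,\mathbb P_l(\dot z\varepsilon\xi),\quad B_l=\mathbb P_l(z\dot z\,\xi\xi^\top),\quad T_l=Z_l-B_l\mu .
$$

**Lemma 3.** *From fold $l$ and auxiliary randomness, one can construct $V_l^*\sim N(0,LI_{d+1})$ that is independent of $T_l$ and satisfies $|V_l^*-PV_l|\prec1$.*

*Proof.* Let $\Xi$ be the matrix of the scores $\xi_{ij}$, $j\ge1$, in the fold. Let $o$ be a unit vector whose span contains $(\mu_j)_{j\ge1}$. Form $\tilde\Xi=\Xi(I-oo^\top)+\varepsilon'o^\top$, with a fresh standard normal vector $\varepsilon'$. This is a standard Gaussian array, independent of $\mathcal D=((U_i),(\varepsilon_i),\Xi o)$.

The vector with entries $h_i=\dot z_i(\varepsilon_i-z_i\mu^\top\xi_i/\sqrt n)$ is a function of $\mathcal D$. Also, $T_l=\sqrt n\,\mathbb P_l(h\xi)$ is a function of $(\mathcal D,\tilde\Xi^\top h)$.

Let $e'=(L/n)^{1/2}(z_i\varepsilon_i)_i$, and let $e$ be its normalized projection on $h^\perp$. Since $E(z_i\varepsilon_ih_i)=0$ and $Eh_i^2\ge1$, we have $|e-e'|\prec n^{-1/2}$. Take coordinates $1,\ldots,d$ of $V_l^*$ from $\sqrt L\,\tilde\Xi^\top e$, and draw coordinate $0$ independently. Orthogonality of $e$ and $h$ gives the stated law and independence.

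Finally,
$$
\Xi^\top e'-\tilde\Xi^\top e=\tilde\Xi^\top(e'-e)+o\,(\Xi o-\varepsilon')^\top e' .
$$
On the first $d$ coordinates, these terms have norms $O_\prec(\sqrt{d/n})$ and $O_\prec(1)$. ∎

Write the fitted function for fold $l$ as $\hat r=(nw)^{-1/2}f_l^\top\xi$. Define $f_l$ and its idealized version by
$$
f_l=(w/\tilde w)^{1/2}M^\top f_{\tilde m,\tilde x}(y),\qquad f_l^*=f_{m,x}(y^*),\qquad y^*=P\mu+\frac1{L-2}\sum_{l'\ne l,l+1}V_{l'}^* .
$$
Finite vectors are extended by zeros. Both $f_l$ and $f_l^*$ are independent of fold $l$. Since $y^*\sim N(P\mu,\omega^2I)$, the bound (4.2) applies to $f_l^*$. Put $\bar D=E\langle f_l^*,\mu\rangle$.

**Lemma 4.** *We have $|f_l-f_l^*|\prec s^{1/2}$. If $x_\infty<\infty$, then also $\langle f_l,\mu\rangle-\bar D\prec s^{3/2}$.*

*Proof.* Off a negligible event, only boundedly many grid rules $f$ enter either interpolation. By Proposition 2(i), each satisfies $|f(y^*)|\prec s$ if $x_\infty<\infty$, and $|f(y^*)-\mu|\prec s$ if $x_\infty=\infty$.

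Note that $g_0\zeta_0+g_1\zeta_1=(L-2)^{-1}\sum_{l'\ne l,l+1}V_{l'}$. On the $O(k)$ coordinates used by the rules, Lemmas 2 and 3 give
$$
|y-y^*|\prec1+\delta(\sqrt k+\sqrt{\mathcal E}).
$$
Hence $|f(y)-f(y^*)|\prec s^{1/3}$ by (S.7). The interpolation weights sum to one and change by $O_\prec(\delta)$, which contributes $O_\prec(\delta s)$. The factor $(w/\tilde w)^{1/2}$ contributes $O_\prec(s^{1/3})$. By Lemma 1, replacing $M$ by $P$ contributes $O_\prec(s^{1/2})$; when $x_\infty=\infty$, apply that lemma separately to $P\mu$ and to $f(y)-P\mu$. This proves the first assertion.

If $0<x_\infty<\infty$, then $|\mu|\asymp s$. The second assertion follows from the first and from Gaussian concentration of $\langle f_l^*,\mu\rangle$.

If $x_\infty=0$, each rule is linear with coefficients $0\le c_j\le C\rho$. Lemma 2 gives
$$
\sum c_jy_j\mu_j=\sum c_j\mu_j^2+O_\prec(\rho|\mu|+\delta\rho|\mu|^2)=\sum c_j\mu_j^2+O_\prec(s^{4/3}).
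$$
The changes in the weights and the scale add $O_\prec(\delta s^2)$. The first $O(k)$ coordinates of $(M-P)\mu$ have norm $O_\prec\{(k^3\mathcal E/n)^{1/2}\}=O_\prec(k^{2-p/2})$. Replacing $M$ by $P$ therefore adds only $O_\prec(s)$. ∎

**The estimating equation.** By Step 4, $\chi(\hat\theta_l-\theta)=N_l(f_l)/D_l(f_l)$, where
$$
N_l(f)=f^\top Z_l+f^\top B_l(\mu-f),
$$
$$
D_l(f)=\mathbb P_l\Big[f^\top\xi\Big\{\frac U\pi f^\top\xi+\frac{1-U}{1-\pi}\big(\sqrt{nw}\,\varepsilon+(\mu-f)^\top\xi\big)\Big\}\Big].
$$
For fixed $f$, the variable $D_l^c(f)=D_l(f)-\langle f,\mu\rangle$ is centered. For fixed vectors $f,f'$ of norm $O(\sqrt n)$, moment inequalities for independent sums give
$$
\|f^\top Z_l\|_q\le C|f|,\quad\|f^\top B_lf'\|_q\le\frac{C|f||f'|}{\sqrt n},\quad\|D_l^c(f)-D_l^c(f')\|_q\le C|f-f'|. \tag{S.8}
$$

By Lemma 3, $T_1,\ldots,T_L$ are independent, centered, and independent of all the $V_l^*$. Suppose that $W_1^*,\ldots,W_L^*$ are identically distributed functions of the $V_l^*$. Then the cross terms vanish, and (S.1) with Gaussian fourth moments gives
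$$
E\Big(\frac1L\sum_lW_l^{*\top}T_l\Big)^2\le\Big(1+\frac{\kappa\mathcal E}n\Big)E|W_1^*|^2+\frac{2\kappa}nE\langle W_1^*,\mu\rangle^2 . \tag{S.9}
$$

**The case $x_\infty<\infty$.** The gain is $2\bar D-E|f_l^*|^2$, so (4.2) implies $\bar D\ge cs^2$ for small $\epsilon$. Lemma 4 and (S.8) give
$$
N_l(f_l)=f_l^{*\top}T_l+O_\prec(s^{1/2}),\qquad D_l(f_l)=\bar D+O_\prec(s^{3/2}).
$$
Hence $\chi(\hat\theta_l-\theta)=f_l^{*\top}T_l/\bar D+O_\prec(s^{-3/2})$. Apply (S.9) with $W_l^*=f_l^*$, and note that $\mathcal E/n\to0$. Using $\bar D^2/t\ge2\bar D-t$ for $t>0$, we obtain
$$
nI\,E(\hat\theta-\theta)^2\le\mathcal E\Big\{\frac{E|f_1^*|^2}{\bar D^2}+o(s^{-2})\Big\}\le\frac{\{1+o(1)\}\mathcal E}{mJ(x)-\epsilon s^2}.
$$
Proposition 1 shows that $xs^2/[mJ(x)\{x-J(x)\}]$ is bounded over all $x>0$ by a constant that depends only on $p$. In this case $\Delta_n$ is bounded away from zero. The right side is therefore at most $1+\{1+C_p\epsilon+o(1)\}\Delta_n$.

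**The case $x_\infty=\infty$.** Put $W_l=f_l-\mu$ and $W_l^*=f_l^*-\mu$. By (4.2),
$$
E|W_l^*|^2\le\{H(1)+\epsilon\}m .
$$
By Gaussian concentration and Lemma 4, the event $\Omega_l=\{|W_l|\le C\sqrt m\}$ has a negligible complement. It does not depend on fold $l$.

Write $W_l=t_l\mu+W_l^\perp$ with $W_l^\perp\perp\mu$. On $\Omega_l$, we have $|t_l|\le Cx^{-1/2}\to0$. The coordinates of $W_l^*$ with $j\le m/C$ are independent centered normals. The remaining coordinates of $\mu$ have squared norm $O(m)=o(\mathcal E)$. It follows that
$$
E\langle W_l^*,\mu\rangle^2=o(m\mathcal E),\qquad \mathcal E\,E(t_l^2;\Omega_l)=o(m), \tag{S.10}
$$
where the second bound also uses Lemma 4.

On $\Omega_l$, we have $N_l(f_l)/(1+t_l)=\mu^\top Z_l+Q_l$, where
$$
Q_l=\Big\{\frac{W_l^{\perp\top}Z_l}{1+t_l}-\Big(\mu+\frac{W_l^\perp}{1+t_l}\Big)^{\!\top}B_lW_l\Big\}1_{\Omega_l}.
$$
Given the other folds, $Q_l$ is centered. It is also uncorrelated with $\mu^\top Z_l$, because $W_l^\perp\perp\mu$ and $B_l$ does not involve the errors. Thus $\bar Q=L^{-1}\sum_lQ_l$ is exactly orthogonal to $\bar Z=L^{-1}\sum_l\mu^\top Z_l$, and $E\bar Z^2=\mathcal E$.

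By (S.8), (S.10) and Lemma 4, $\|Q_l-W_l^{*\top}T_l\|_2=o(\sqrt m)$. Hence (S.9) gives
$$
E\bar Q^2\le(1+\kappa\mathcal E/n)\{H(1)+\epsilon\}m+o(m).
$$

It remains to account for the denominator. By (S.8),
$$
D_l(f_l)/(1+t_l)=\mathcal E+D_l^c(\mu)+O_\prec(\sqrt m),\qquad D_l^c(\mu)\prec\sqrt{\mathcal E}.
$$
Consequently,
$$
\mathcal E\chi(\hat\theta_l-\theta)=\mu^\top Z_l+Q_l-A_l+O_\prec(\sqrt{m/\mathcal E}),\qquad A_l=\mu^\top Z_l\,D_l^c(\mu)/\mathcal E .
$$
Here $\|A_l\|_2=O(1)$. Both $\mu^\top Z_l$ and $D_l^c(\mu)$ are averages of independent centered terms of size $O(\sqrt{n\mathcal E})$ in $L_3$. Their third joint moments are thus $O(\mathcal E^{3/2}/\sqrt n)$, which gives $E(\bar ZA_l)=O(1)$.

Average over $l$ and square. The terms involving $A_l$ contribute $O(\sqrt m)$. Off a negligible event, those involving the remainder contribute $O(m^{1/2+c})$ for every $c>0$. Therefore
$$
nI\,E(\hat\theta-\theta)^2\le\frac{\mathcal E+E\bar Q^2+o(m)}{\mathcal E}\le1+\{H(1)+\epsilon+o(1)\}\,m\Big(\frac1{\mathcal E}+\frac\kappa n\Big).
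$$
In this case $\Delta_n\sim H(1)m(\mathcal E^{-1}+\kappa/n)$, and the proof is complete. ∎

### S5. Proof of Corollary 1

By Proposition 1, the function $x/J(x)-1$ is positive, continuous, and asymptotic to a multiple of a power of $x$ at both ends of $(0,\infty)$. Hence, over $\mathcal F_n(h)$, the ratio $\Delta_n(\theta,u_2)/\Delta_n(\theta_0,S_n)$ tends to one as $h\downarrow0$, uniformly in $n$. Combine Theorem 1 with Theorem 2, applied to $S_n/2$, and let $\epsilon\downarrow0$. Parts (a)–(c) follow from Proposition 1 and the identity $x=m^{p-1}S_n/C_0^3$. ∎
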